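\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\mle}{\preccurlyeq}
\newcommand{\SUC}{\mathrm{SUCCESS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Tolerant Quantum Testing Without the IID Assumption:\\
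Dimension-Free Cost for Nearly Pure or Almost-IID Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We remove the assumption of independent and identically distributed (i.i.d.)\ copies from every tolerant tester of pure quantum states, whatever entangled measurements it performs, at a cost independent of the dimension. Suppose that $k$ i.i.d.\ copies suffice to distinguish the $\eps$-neighborhoods of two sets of pure states. Then there is a test on $\tilde O(k+k^2\eps^2)+O(\eps^{-2}\log(1/\delta))$ systems with the following guarantee for arbitrary inputs. Except with probability $\delta$, if a random held-out system has, after the test, fidelity at least $1-c\eps^2$ with a state in one of the sets, then the test has named that set. Here $c>0$ is universal. For mixed states such a guarantee cannot be dimension-free in general, but the same number of systems suffices when an adversary corrupts a fraction $c\eps^2$ of i.i.d.\ copies. The quadratic dependence on $k$ is necessary. The main tool is a dimension-free inequality of de Finetti type for states that are product across blocks. Our results concern copy complexity, and we do not show that the new tests are computationally efficient.
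\end{abstract}

\section{Introduction}

Entangled measurements on several copies of a quantum state can test nonlinear properties, such as being a product state or a Gaussian state, with very few copies~\cite{BHN,IOPTZ}. Their analysis assumes i.i.d.\ copies. A \emph{tolerant} tester allows the state to be slightly wrong, but still assumes that every copy is independently wrong in the same way. A device with memory, or a dishonest supplier, need not behave like this.

Fawzi, Kueng, Markham and Oufkir~\cite{FKMO} introduced a framework for learning from arbitrarily correlated systems of dimension $d$. They convert an i.i.d.\ algorithm using $k$ copies into one using $\tilde O(k^2\log d)$ systems if its measurements are non-adaptive and single-copy. For general algorithms their bound is $O(k^3d^2\log d)$, which is exponential in the number of qubits. They ask whether general algorithms can be converted efficiently in copies, or whether there is an information-theoretic obstruction.

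We answer this question for tolerant testing. There is a simple obstruction for mixed states (Proposition~\ref{prop:mixed}). For pure states, \emph{every tolerant tester can be converted using $\tilde O(k^2)$ systems, with no dependence on $d$} (Theorem~\ref{thm:pure}). The answer is then guaranteed whenever the held-out system is close to one of the pure states under consideration. The same bound holds for mixed states if the source differs from an i.i.d.\ one on a small constant fraction of the systems (Theorem~\ref{thm:corrupt}). The exponent $2$ is optimal (Proposition~\ref{prop:lower}). The proofs rest on a new inequality of de Finetti type (Theorem~\ref{thm:block}). As an application, we make tolerant estimators robust to the same corruptions (Theorem~\ref{thm:est}).

\section{Results}

We first say how a test is evaluated on correlated inputs. We then state the conversion theorems and their limits, and finally pass from testing to estimation. Throughout, $c$ and $C$ are positive universal constants, $0<\eps\le 1/2$, and
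\[
N_0(k,\eps)=C\,k\,(1+k\eps^2)\log^{25}(2+k\eps^2).
\]
We have not optimized the constants or the power of the logarithm.

\subsection{Evaluating a test}

Write $D(\sigma,\xi)=\frac12\|\sigma-\xi\|_1$. A testing problem is a pair of nonempty sets $S_0,S_1$ of states on $\bC^d$.

\begin{definition}[Tolerant tester]
An \emph{$\eps$-tolerant tester with $k$ copies} is a measurement on $k$ systems, with outcomes $0$ and $1$, that outputs $b$ with probability at least $2/3$ on $\xi^{\otimes k}$ whenever $D(\xi,\sigma)\le\eps$ for some $\sigma\in S_b$. If $S_0$ and $S_1$ consist of pure states, we require this only for pure $\xi$.
\end{definition}

Our first input model is that of~\cite{FKMO}. The source supplies any state on $A_1\cdots A_N$. The systems are shuffled by a random permutation hidden from the algorithm, so we may assume that the input $\rho$ is permutation invariant. The algorithm measures $A_1\cdots A_{N-1}$ and outputs a prediction $p$. This prediction is judged against $\rho_p^{A_N}$, the state of the held-out system conditioned on $p$. The framework also permits a calibration output, on which one conditions as well. Our algorithms do not use it, and our lower bounds allow it.

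In the second model there is a true state $\sigma$, possibly mixed, whose copies have been tampered with.

\begin{definition}[Corrupted copies]\label{def:corr}
A state $\rho$ on $N$ systems is an \emph{$r$-corruption} of $\sigma^{\otimes N}$ in either of the following cases.
\begin{enumerate}
\item[(a)] For some purification $\psi$ of $\sigma$, the state $\rho$ has an extension supported on the span of the vectors that equal $\psi$ on all but at most $r$ sites.
\item[(b)] There are decompositions $\rho=\sum_I\rho_I$ and $\sigma^{\otimes N}=\sum_I\tau_I$ into positive semidefinite operators, indexed by the sets $I\subseteq[N]$ with $|I|\le r$, such that $\Tr_I\rho_I=\Tr_I\tau_I$.
\end{enumerate}
\end{definition}

Case (a) gives the almost-i.i.d.\ states of~\cite{Renner,MSR}, with no symmetry required. The positions of the defects may be in superposition. Case (b) describes an adversary who holds a purification of the copies, measures it to choose $I$, and then replaces the systems in $I$.

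\subsection{Adapting a tester designed for i.i.d.\ inputs}

\begin{theorem}[Pure states, arbitrary inputs]\label{thm:pure}
Let $S_0,S_1$ be sets of pure states that have an $\eps$-tolerant tester with $k$ copies. For every $N\ge N_0(k,\eps)$ there is an algorithm with output $p\in\{0,1\}$ such that, for every permutation invariant state $\rho^{A_1\cdots A_N}$,
\[
\bP_p\Big[\exists\,\psi\in S_{1-p}:\ \bra\psi\rho_p^{A_N}\ket\psi\ge1-c\eps^2\Big]\le 24\,e^{-c\eps^2N}.
\]
\end{theorem}

For instance, suppose that the average single-system marginal of an otherwise arbitrary source has fidelity at least $1-\delta c\eps^2$ with some $\psi\in S_b$. By Markov's inequality, the algorithm outputs $b$ except with probability $\delta+24e^{-c\eps^2N}$. The permitted infidelity does not decrease with $k$, whereas running the original tester on a random subsample is guaranteed to work only for infidelity of order $1/k$.

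\begin{remark}
The robustness assumption of~\cite{FKMO} implies tolerance. It says that $(p,\sigma)\in\SUC_\eps$ and $\|\sigma-\xi\|_1\le\eps'$ imply $(p,\xi)\in\SUC_{\eps+\eps'}$. For binary predictions, an algorithm solving $\SUC_\eps$ with probability $2/3$ on all i.i.d.\ inputs is therefore an $\eps/2$-tolerant tester for $S_b=\{\psi\text{ pure}:(1-b,\psi)\notin\SUC_{2\eps}\}$. Applying Theorem~\ref{thm:pure} to the top eigenvector of $\rho_p^{A_N}$ gives
\[
\bP_p\Big[(p,\rho_p^{A_N})\notin\SUC_{3\eps}\ \text{ and }\ \|\rho_p^{A_N}\|_\infty\ge1-c\eps^2/4\Big]\le24\,e^{-c\eps^2N/4}.
\]
\end{remark}

\begin{theorem}[Mixed states, corrupted inputs]\label{thm:corrupt}
Let $S_0,S_1$ be sets of states that have an $\eps$-tolerant tester with $k$ copies. For every $N\ge N_0(k,\eps)$ there is a measurement on $N$ systems that outputs $b$ with probability at least $1-2e^{-c\eps^2N}$ on every $c\eps^2N$-corruption of $\sigma^{\otimes N}$, for both $b$ and every $\sigma\in S_b$.
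\end{theorem}

The next two propositions, proved in the appendices, mark the limits of these theorems.

\begin{proposition}[The quadratic cost is necessary]\label{prop:lower}
For every $d\ge3$ there are two sets of pure states on $\bC^d$ that have a $1/8$-tolerant tester with $k=O(\sqrt d)$ copies and satisfy the following for all $\eta\in(0,1)$. Error probability at most $1/3$ requires $N\ge\eta d/3$, both in the setting of Theorem~\ref{thm:pure} with fidelity threshold $1-\eta$, and against $\eta N$-corruptions.
\end{proposition}

\begin{proposition}[Theorem~\ref{thm:pure} fails for mixed states]\label{prop:mixed}
Let $S_0$ be the set of pure states on $\bC^d$, $d\ge2$, and let $S_1=\{\sigma:\|\sigma\|_\infty\le1/2\}$. These sets have a $1/16$-tolerant tester with $O(1)$ copies. However, for every algorithm with $N<d$ there is an input on which the conditional state of $A_N$ lies in $S_{1-p}$ with probability at least $1/2$.
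\end{proposition}

The main step towards the two theorems concerns i.i.d.\ inputs only. Repeating a tester gives error $e^{-\Omega(N/k)}$. We show that tolerance improves this to $e^{-\Omega(\eps^2N)}$ once $N\ge N_0$ (Proposition~\ref{prop:exp}). An error this small can pay for all the choices open to an adversary.

To obtain it, we work with coherent states $\ket\alpha$ in the bosonic Fock space $\cF$ over $\bC^d$. These are i.i.d.\ pure states with a Poisson number of copies. Applying a test to $m$ blocks produces vectors of the form $v^{\otimes m}$, where $v$ may be highly entangled inside its block. The following inequality replaces such vectors by coherent states, at the price of measuring a fraction $1/m$ of the particles. The notation is recalled in Section~\ref{sec:prelim}.

\begin{theorem}[Block de Finetti inequality]\label{thm:block}
Let $m\ge2$, let $\chi,v\in\cF$ with $\|v\|=1$, and let $V_{1/m,\dots,1/m}$ be the balanced beam splitter with $m$ outputs. Let $\chi_g=(\bra{e_g}\otimes\dI)V_{1/m,\,1-1/m}\chi$ be the unnormalized vector that remains when a fraction $1/m$ of $\chi$ is heterodyned with outcome $g$. Then, for a standard complex Gaussian $g$,
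\[
\big|\ip{V_{1/m,\dots,1/m}\,\chi}{v^{\otimes m}}\big|^2\ \le\ \E_g\sup_{\alpha\in\bC^d}|\ip{\chi_g}{\alpha}|^2 .
\]
\end{theorem}

There is no error term and no dependence on $d$. Equality holds for $\chi=\ket\alpha$ and $v=\ket{\alpha/\sqrt m}$.

\subsection{Application: estimation}

Let $f$ map a set $\mathcal D$ of states on $\bC^d$ to a metric space. An estimator with $k$ copies is \emph{$\eps$-tolerant with accuracy $\alpha$} if, on $\xi^{\otimes k}$, it outputs a point within distance $\alpha$ of $f(\sigma)$ with probability at least $2/3$ whenever $\sigma\in\mathcal D$ and $D(\xi,\sigma)\le\eps$.

\begin{theorem}[Estimation from corrupted copies]\label{thm:est}
Suppose that such an estimator exists. Let $M$ be the size of a maximal subset of $f(\mathcal D)$ with pairwise distances larger than $2\alpha$. Then $M\le\frac32d^k$. If $0<\delta<1/2$ and
\[
N\ge C\,\delta^{-2}\log(2M)\,\big(N_0(k,\eps)+\eps^{-2}\log(M/\delta)\big),
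\]
there is a measurement on $N$ systems that estimates $f(\sigma)$ to within $4\alpha$, with probability at least $1-\delta$, from every $c\eps^2N$-corruption of $\sigma^{\otimes N}$ with $\sigma\in\mathcal D$.
\end{theorem}

The cost is always polynomial in $k$, $\log d$, $1/\eps$ and $1/\delta$. For $f$ with values in $[0,1]$ we have $M\le1+1/(2\alpha)$, so it is independent of $d$. Tolerance is automatic for Lipschitz quantities: if $f$ is $1$-Lipschitz for $D$, an estimator with accuracy $\alpha$ on all states is $\alpha$-tolerant with accuracy $2\alpha$. This covers the fidelity with any class of pure states, and sums of the largest eigenvalues of a reduced state.

\section{Discussion}

\subsection{Related work}

\paragraph{De Finetti theorems.}
Trace-norm de Finetti theorems need $N$ polynomial in $d$, even for bosonic states~\cite{CKMR,JWX}. A logarithmic dependence is possible for restricted measurements~\cite{BH,LS,FKMO}, recently including all LOCC measurements~\cite{LOCC}. Theorem~\ref{thm:block} compares overlaps instead of approximating a state, which is why it can be used with arbitrary measurements.

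Its left-hand side is a multilinear Hankel form on Fock space (see~\cite{JPR}), and our intermediate bound~\eqref{eq:Lp} involves the norm in Janson's hypercontractive inequality~\cite{Janson}. Optimality conditions at a maximizing product vector also drive the de Finetti theorems of Jeronimo, Wu and Xu~\cite{JWX}. Our use of the Pr\'ekopa--Leindler inequality follows Maurey~\cite{Maurey}.

\paragraph{Learning from non-i.i.d.\ sources.}
Besides the general theorems of~\cite{FKMO}, there are results for particular tasks. They include verification of a known pure state~\cite{ZH}, tomography and classical shadows~\cite{Zam}, and identity testing for independent but non-identical copies~\cite{DFMO}. Almost-i.i.d.\ sources are studied in~\cite{MSR,GDL}, mainly asymptotically and with $o(N)$ defects. Our bounds apply to every tolerant tester, at finite $N$ and with linearly many defects.

\paragraph{Adaptive and oblivious adversaries.}
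The closest classical result is due to Blanc and Valiant~\cite{BV}. They show that an algorithm robust to perturbations of the distribution becomes robust to adaptive corruption of the sample when it is run on a random subsample. At constant error this takes $O(k^4\log^2|X|)$ samples on a domain $X$. Their theorem covers all tasks, and preserves the corruption budget and computational efficiency. Theorem~\ref{thm:corrupt} covers testing and turns tolerance $\eps$ into budget $c\eps^2$. In exchange, it applies to quantum data and is dimension-free.

Subsampling alone does not work for quantum data. A tester may answer wrongly whenever it finds $t$ systems in an otherwise unused subspace and they pass the antisymmetry test, since i.i.d.\ inputs trigger this with probability at most $1/t!$. If that subspace has dimension at least $\eta N$, an adversary can insert an antisymmetric state of $\eta N$ systems and trigger it on most subsamples of size much larger than $t/\eta$.

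The example in Proposition~\ref{prop:lower} is a version of imaginarity testing~\cite{HBK}. It is similar in spirit to the separation for Gaussian mean testing in~\cite{CHLLN}.

\subsection{Future directions}

Our tests come from a minimax theorem, and we do not know whether an efficient tester can be converted into an efficient one. We treat testing and estimation in a metric, but not arbitrary success relations with many predictions. The logarithmic gap between $N_0$ and Proposition~\ref{prop:lower} also remains open.

\section{Methods}

Section~\ref{sec:prelim} collects notation and known results, and Section~\ref{sec:block} proves the block de Finetti inequality. Section~\ref{sec:exp} uses it to make the error of a tolerant tester exponentially small. Sections~\ref{sec:noniid} and~\ref{sec:est} deduce the theorems on testing and estimation.

\subsection{Notation and preliminaries}\label{sec:prelim}

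\paragraph{Fidelity and tests.}
Logarithms are natural. For positive semidefinite operators let $F(P,Q)=\|\sqrt P\sqrt Q\|_1$. It does not decrease under channels, and
\begin{equation}\label{eq:F}
F(XX^\dagger,YY^\dagger)=\|Y^\dagger X\|_1,\qquad
\sum_iF(P_i,Q_i)\le F\Big(\sum_iP_i,\sum_iQ_i\Big)\le\sum_{i,l}F(P_i,Q_l).
\end{equation}
See~\cite{Watrous} for the identity and the lower bound. The upper bound follows from the identity by the triangle inequality over blocks.

A \emph{test} is an operator $0\mle\Pi\mle\dI$, representing the outcome $1$. It has \emph{error at most $q$} on two sets of states $\cC_0,\cC_1$ if $\Tr\Pi\omega_0\le q$ and $\Tr(\dI-\Pi)\omega_1\le q$ for all $\omega_b\in\cC_b$. In that case $F(\omega_0,\omega_1)\le2\sqrt q$ by monotonicity. The converse is as follows.

\begin{lemma}\label{lem:minimax}
Two convex sets of states $\cC_0,\cC_1$ have a test with error at most $\sup_{\omega_b\in\cC_b}F(\omega_0,\omega_1)$.
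\end{lemma}
\begin{proof}
The set of tests is convex and weak-$*$ compact. By the minimax theorem~\cite{Sion},
\[
\min_\Pi\sup_{\omega_0,\omega_1}\big(\Tr\Pi\omega_0+\Tr(\dI-\Pi)\omega_1\big)=\sup_{\omega_0,\omega_1}\big(1-D(\omega_0,\omega_1)\big).
\]
The Fuchs--van de Graaf inequality gives $1-D\le F$.
\end{proof}

We will also use that, for $0\mle E\mle\dI$ and a projector $Q$,
\begin{equation}\label{eq:pinch}
E\mle2QEQ+2(\dI-Q).
\end{equation}

\paragraph{Fock space.}
Write $x\cdot y=\sum_lx_ly_l$, without conjugation, and let $g\in\bC^d$ have density $\pi^{-d}e^{-|g|^2}$. We represent $\cF=\bigoplus_n\mathrm{Sym}^n(\bC^d)$ as the space of entire functions $v$ on $\bC^d$ with $\|v\|^2=\E|v(g)|^2<\infty$. Inner products are antilinear in the first argument. The functions $e_\alpha(x)=e^{\alpha\cdot x}$ satisfy
\[
\ip{e_\alpha}{v}=v(\bar\alpha),\qquad \E_g\proj{e_g}=\dI .
\]
Their finite linear combinations, which we call \emph{simple} vectors, are dense. Multiplication by $x_l$ and the derivative $\partial_l$ are adjoint on polynomial multiples of simple vectors.

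The coherent states are $\ket\alpha=e^{-|\alpha|^2/2}e_\alpha$. Measuring the particle number of $\ket{\sqrt\nu z}$ gives a Poisson variable $n$ with mean $\nu|z|^2$, and leaves $n$ copies of $z/|z|$. We call $\nu$ the \emph{intensity}. For positive $t_1,\dots,t_n$ with sum $1$, the beam splitter is the isometry $V_{t_1,\dots,t_n}:\cF\to\cF^{\otimes n}$ given by
\begin{equation}\label{eq:bs}
V_{t_1,\dots,t_n}e_\alpha=\bigotimes_ie_{\sqrt{t_i}\alpha},\qquad
V_{t_1,\dots,t_n}^\dagger\bigotimes_ie_{\alpha_i}=e_{\sum_i\sqrt{t_i}\alpha_i}.
\end{equation}
Discarding an output lowers the intensity, so a test at one intensity can be simulated at any higher one.

\paragraph{Known results.}
We use the following four statements.
\begin{itemize}
\item \emph{Pr\'ekopa--Leindler}~\cite{Gardner}. Let $0<\tau<1$. If nonnegative measurable functions on $\mathbb R^n$ satisfy $f(\tau x+(1-\tau)x')\ge f_1(x)^\tau f_2(x')^{1-\tau}$ for all $x,x'$, then $\int f\ge(\int f_1)^\tau(\int f_2)^{1-\tau}$.
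\item \emph{Random purification}~\cite{TWZ,GML}. There is a channel that, for every state $\sigma$ on $\bC^d$, maps $\sigma^{\otimes N}$ to the average of $\proj\psi^{\otimes N}$ over uniformly random purifications $\psi\in\bC^d\otimes\bC^d$ of $\sigma$.
\item \emph{Recovery}~\cite{FR}. For every state $\omega^{JBB'}$ there is a channel $\mathcal R$ from $B$ to $JB$ such that $F(\omega^{JBB'},\mathcal R(\omega^{BB'}))\ge e^{-I(J:B'|B)/2}$.
\item \emph{Sampling}~\cite{Hoeffding}. The Chernoff--Hoeffding tail bounds hold for sampling without replacement.
\end{itemize}

\subsection{Block de Finetti inequality}\label{sec:block}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
The square root of each side is a seminorm in $\chi$ bounded by $\|\chi\|$. We may therefore assume that $\chi=\sum_i\bar c_ie_{\bar w_i}$ is simple. Put $\tau=1/m$ and $h(y)=\ip\chi{e_y}=\sum_ic_ie^{w_i\cdot y}$. Then
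\[
\ip{V_{1/m,\dots,1/m}\chi}{v^{\otimes m}}=\sum_ic_i\,v(w_i/\sqrt m)^m,\qquad
\ip{\chi_g}\alpha=h\big(\sqrt\tau g+\sqrt{1-\tau}\,\alpha\big)e^{-|\alpha|^2/2}.
\]
In Steps 1 and 2 we show, by comparison with a heat equation, that
\begin{equation}\label{eq:Lp}
\Big|\sum_ic_i\,v(w_i/\sqrt m)^m\Big|^{2m}\le\E_g|h(g/\sqrt m)|^{2m}.
\end{equation}
For $y\in\bC^d$ and $t\in[0,1]$ define
\[
P(y,t,v)=\sum_ic_ie^{w_i\cdot y}\,v\big(\sqrt{t/m}\,w_i\big)^m,\qquad \beta(y,t)=\max_{\|v\|\le1}|P(y,t,v)|.
\]
The value $P(y,t,v)$ depends only on the projection of $v$ onto a finite-dimensional space of simple vectors. Hence the maximum is attained, and when $\beta>0$ every maximizer is a simple unit vector. The function $\beta$ is continuous, $\beta(y,0)=|h(y)|$, and $\beta(y,t)\le Ke^{K|y|}$ for some $K$. We write $\Delta=\sum_l\partial_{y_l}\partial_{\bar y_l}$.

\medskip\noindent\emph{Step 1: a smooth lower bound for $\beta$.}
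Fix $(y,t)$ with $t>0$ and $\beta(y,t)>0$. Let $v$ be a maximizer, and set $\lambda=P(y,t,v)$ and $\gamma=\sqrt{m/t}$. Define the linear functional
\[
\Lambda(u)=\lambda^{-1}\sum_ic_ie^{w_i\cdot y}\,v(w_i/\gamma)^{m-1}u(w_i/\gamma).
\]
We have $\Lambda(v)=1$ and $P(y,t,v+u)=\lambda(1+m\Lambda(u)+O(\|u\|^2))$. Maximality forces $\Lambda(u)=0$ for $u\perp v$. Thus $\Lambda(u)=\ip vu$ for all $u\in\cF$.

Let $\mu_l=\ip{\partial_lv}v=\Lambda(x_lv)$, let $u_l=\partial_lv-\bar\mu_lv$, and let $\Gamma=\sum_l\|u_l\|^2$. Then $u_l\perp v$ and $\sum_l\|\partial_lv\|^2=\Gamma+|\mu|^2$. For $\zeta\in\bC^d$ put $u_\zeta=\gamma\sum_l\bar\zeta_lu_l$, and define
\[
L(y+\zeta,t')=\log|P(y+\zeta,t',v+u_\zeta)|^2-m\log(1+\|u_\zeta\|^2).
\]
Near $(y,t)$ this function is smooth and satisfies $L\le\log\beta^2$, with equality at $(y,t)$.

We expand it in $\zeta$. Since $\Lambda(u_\zeta)=0$ and $\Lambda(x_lu_\zeta)=\ip{\partial_lv}{u_\zeta}=\ip{u_l}{u_\zeta}$,
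\begin{align*}
\lambda^{-1}P(y+\zeta,t,v+u_\zeta)
&=1+\gamma\sum_l\zeta_l\Lambda(x_lv)+m\gamma\sum_l\zeta_l\Lambda(x_lu_\zeta)+\cdots\\
&=1+\gamma\,\zeta\cdot\mu+m\|u_\zeta\|^2+\cdots .
\end{align*}
The omitted terms are quadratic in $\zeta$ alone, quadratic in $\bar\zeta$ alone, or $O(|\zeta|^3)$. Such terms do not contribute to first derivatives or to $\Delta$ at $\zeta=0$. With the same convention,
\[
L(y+\zeta,t)=\log|\lambda|^2+2\gamma\operatorname{Re}(\zeta\cdot\mu)+m\|u_\zeta\|^2+\cdots .
\]
So at $(y,t)$ we have $\sum_l|\partial_{y_l}L|^2=\gamma^2|\mu|^2$ and $\Delta L=m\gamma^2\Gamma$. The time derivative is
\[
\partial_tL=2\operatorname{Re}\Big(\frac m{2t}\sum_l\Lambda(x_l\partial_lv)\Big)=\gamma^2\sum_l\|\partial_lv\|^2=\gamma^2(\Gamma+|\mu|^2).
\]
Therefore $\partial_tL=\sum_l|\partial_{y_l}L|^2+\frac1m\Delta L$. Equivalently, $U=e^{mL}$ satisfies $\partial_tU=\frac1m\Delta U$ at the point $(y,t)$.

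\medskip\noindent\emph{Step 2: the maximum principle.}
The function $H(y,t)=\E_g|h(y+\sqrt{t/m}\,g)|^{2m}$ satisfies $\partial_tH=\frac1m\Delta H$ and equals $\beta^{2m}$ at $t=0$. Let $Z=\exp(K_1t+K_2\sqrt{1+|y|^2})$, where $K_2>2mK$ and $K_1$ is large enough that $\partial_tZ>\frac1m\Delta Z$.

Suppose that $\beta^{2m}-H-\theta Z$ is positive somewhere, for some $\theta>0$. It tends to $-\infty$ as $|y|\to\infty$, so it attains a positive maximum at a point $(y,t)$. There $t>0$ and $\beta>0$. With $U$ from Step 1, the function $U-H-\theta Z$ has a local maximum at this point among times at most $t$. Hence $(\partial_t-\frac1m\Delta)(U-H-\theta Z)\ge0$ there. But this quantity equals $-\theta(\partial_tZ-\frac1m\Delta Z)<0$, a contradiction. Letting $\theta\to0$ gives $\beta^{2m}\le H$, which at $(0,1)$ is~\eqref{eq:Lp}.

\medskip\noindent\emph{Step 3: passing to coherent states.}
For $x,x'\in\bC^d$ set $y=\tau x+(1-\tau)x'$ and $\alpha=\sqrt{\tau(1-\tau)}\,(x-x')$. Then
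\[
\sqrt\tau y+\sqrt{1-\tau}\,\alpha=\sqrt\tau x,\qquad |y|^2+|\alpha|^2=\tau|x|^2+(1-\tau)|x'|^2 .
\]
So the Pr\'ekopa--Leindler inequality applies to
\[
f(y)=e^{-|y|^2}\sup_\alpha|\ip{\chi_y}\alpha|^2,\qquad f_1(x)=e^{-|x|^2}|h(\sqrt\tau x)|^{2m},\qquad f_2(x')=e^{-|x'|^2}.
\]
After division by $\pi^d$ it gives $\E_g\sup_\alpha|\ip{\chi_g}\alpha|^2\ge(\E_g|h(g/\sqrt m)|^{2m})^{1/m}$. Together with~\eqref{eq:Lp}, this proves the theorem.
\end{proof}

\subsection{From tolerance to exponentially small error}\label{sec:exp}

For nonempty $T\subseteq\bC^d$ let $T^R=\{z:\dist(z,T)\le R\}$, in Euclidean distance. A \emph{test for $T_0,T_1$ at intensity $\nu$} is a test on the two sets of states $\{\ket{\sqrt\nu z}:z\in T_b\}$. Repeating a test $m$ times multiplies its error exponent by about $m$. The next lemma gains a factor of about $m^2$, up to a limit set by the tolerance.

\begin{lemma}[One amplification step]\label{lem:step}
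Let $R,j>0$, $a\ge12$, and let $m\ge2$ be an integer. If $T_0^R,T_1^R$ have a test at intensity $j$ with error at most $e^{-a}$, then $T_0,T_1$ have a test at intensity $3mj$ with error at most
\[
4\exp\big(-mR\sqrt{ja/8}\big)+\exp(-m^2a/16).
\]
\end{lemma}

\begin{proof}
Put $s=mj$ and $\kappa=m\sqrt{ja/8}$. We allow all coherent states, and penalize their distance from $T_b$:
\[
x_b^\nu(z)=e^{-\kappa\dist(z,T_b)}\ket{\sqrt\nu z},\qquad
\cK_b(\nu)=\operatorname{conv}\{\proj{x_b^\nu(z)}:z\in\bC^d\}.
\]
Let $G(\nu)\le1$ be the supremum of $F(\omega_0,\omega_1)$ over $\omega_b\in\cK_b(\nu)$. We claim that
\begin{equation}\label{eq:rec}
G(\nu)\le2e^{-\kappa R}+e^{-ma/16}\,G(\nu-j)\qquad\text{for }\nu\ge2s .
\end{equation}
Since $e^{-ma/16}\le1/2$, applying~\eqref{eq:rec} $m$ times gives $G(3s)\le4e^{-\kappa R}+e^{-m^2a/16}$. The result then follows from Lemma~\ref{lem:minimax}. It remains to prove~\eqref{eq:rec}.

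\medskip\noindent\emph{Step 1: splitting the fidelity.}
Take $\omega_b\in\cK_b(\nu)$. Write $\omega_0=XX^\dagger$, where $X$ has columns $\sqrt{p_i}\,x_0^\nu(z_i)$ for a probability vector $(p_i)$. Write $\omega_1=YY^\dagger$ in the same way, padding with zero columns so that $X$ and $Y$ have equally many. By~\eqref{eq:F}, $F(\omega_0,\omega_1)=\Tr[UY^\dagger X]$ for some unitary matrix $U$.

Let $\Pi$ be the given test. Let $W=V_{j/\nu,\dots,j/\nu,\,1-s/\nu}$ split off $m$ blocks of intensity $j$. Let $Q$ be the test that applies $W$, performs $\Pi$ on each block, and outputs $1$ if at least $m/2$ blocks do. Then
\begin{equation}\label{eq:split}
F(\omega_0,\omega_1)\le|\Tr[UY^\dagger QX]|+|\Tr[U^\dagger X^\dagger(\dI-Q)Y]| .
\end{equation}
We bound the first term. The same argument, with $0$ and $1$ exchanged, bounds the second.

Let $\chi_i$ be the columns of $YU^\dagger$, so that $\sum_i\proj{\chi_i}=\omega_1$. The first term is at most $\sum_i\sqrt{p_i}\,|\bra{\chi_i}Q\ket{x_0^\nu(z_i)}|$. By Cauchy--Schwarz, the indices with $z_i\notin T_0^R$ contribute at most $e^{-\kappa R}$.

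\medskip\noindent\emph{Step 2: the majority vote.}
Fix $\chi\in\cF$ and $z\in T_0^R$, and set
\[
B=\sup_{\|v\|=1}\big|\bra{W\chi}\big(v^{\otimes m}\otimes\ket{\sqrt{\nu-s}\,z}\big)\big| .
\]
The vectors $v_0=(\dI-\Pi)\ket{\sqrt jz}$ and $v_1=\Pi\ket{\sqrt jz}$ have norms at most $1$ and $e^{-a/2}$. The number $\bra\chi Q\ket{\sqrt\nu z}$ is the sum of the coefficients of degree at least $m/2$ in the polynomial
\[
\zeta\mapsto\bra{W\chi}\big((v_0+\zeta v_1)^{\otimes m}\otimes\ket{\sqrt{\nu-s}\,z}\big).
\]
On the circle $|\zeta|=e^{a/2}$ this polynomial is bounded by $2^mB$. By Cauchy's estimate its coefficient of degree $l$ has modulus at most $2^me^{-al/2}B$. Hence
\begin{equation}\label{eq:maj}
|\bra\chi Q\ket{\sqrt\nu z}|\le2^{m+1}e^{-ma/4}B .
\end{equation}

\noindent\emph{Step 3: replacing the blocks by a coherent state.}
Put $\nu'=\nu-j$ and $V'=V_{(s-j)/\nu',\,(\nu-s)/\nu'}$. In the rest of this proof, write $\chi_g=(\bra{e_g}\otimes\dI)V_{j/\nu,\,\nu'/\nu}\chi$. Apply Theorem~\ref{thm:block} to the vector $(\dI\otimes\bra{\sqrt{\nu-s}\,z})V_{s/\nu,\,1-s/\nu}\chi$. By~\eqref{eq:bs} we have $(V_{1/m,\,1-1/m}\otimes\dI)V_{s/\nu,\,1-s/\nu}=(\dI\otimes V')V_{j/\nu,\,\nu'/\nu}$, so the conclusion reads
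\[
B^2\le\E_g\sup_{u\in\bC^d}\big|\bra{\chi_g}V'^\dagger\big(\ket{\sqrt{s-j}\,u}\otimes\ket{\sqrt{\nu-s}\,z}\big)\big|^2 .
\]
With $y=((s-j)u+(\nu-s)z)/\nu'$, equation~\eqref{eq:bs} gives
\[
V'^\dagger\big(\ket{\sqrt{s-j}\,u}\otimes\ket{\sqrt{\nu-s}\,z}\big)
=\exp\Big(-\frac{(\nu-s)\nu'}{2(s-j)}|y-z|^2\Big)\ket{\sqrt{\nu'}y}.
\]
Since $\nu\ge2s$, the scalar factor is at most $e^{-s|y-z|^2/2}$. Moreover, $\dist(y,T_0)\le\dist(z,T_0)+|y-z|$, and $\kappa|y-z|-s|y-z|^2/2\le\kappa^2/(2s)=ma/16$. Therefore
\begin{equation}\label{eq:B}
e^{-\kappa\dist(z,T_0)}B\le e^{ma/16}\Big(\E_g\sup_y|\ip{\chi_g}{x_0^{\nu'}(y)}|^2\Big)^{1/2}.
\end{equation}

\noindent\emph{Step 4: a fidelity at lower intensity.}
We show that
\begin{equation}\label{eq:roof}
\sum_i\E_g\sup_y|\ip{\chi_{i,g}}{x_0^{\nu'}(y)}|^2\le G(\nu')^2 .
\end{equation}
The operator $\omega_1'=\sum_i\E_g\proj{\chi_{i,g}}$ is obtained from $\omega_1$ by lowering the intensity from $\nu$ to $\nu'$. It therefore lies in $\cK_1(\nu')$.

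By continuity and monotone convergence, it suffices to prove~\eqref{eq:roof} with $y$ restricted to a finite set. Partition the pairs $(i,g)$ according to the maximizing $y$. This decomposes $\omega_1'=\sum_y\tau_y$ into positive semidefinite parts. The left-hand side becomes $\Sigma=\sum_yn_y$, where $n_y=\bra{x_0^{\nu'}(y)}\tau_y\ket{x_0^{\nu'}(y)}$. If $\Sigma>0$, then~\eqref{eq:F} gives
\[
G(\nu')\ge F\Big(\sum_y\frac{n_y}\Sigma\proj{x_0^{\nu'}(y)},\ \sum_y\tau_y\Big)\ge\sum_y\sqrt{\frac{n_y}\Sigma}\sqrt{n_y}=\sqrt\Sigma ,
\]
which is~\eqref{eq:roof}.

Combining~\eqref{eq:maj},~\eqref{eq:B} and~\eqref{eq:roof} with Cauchy--Schwarz over $i$, each term in~\eqref{eq:split} is at most $e^{-\kappa R}+2^{m+1}e^{-3ma/16}G(\nu')$. Finally, $2^{m+2}\le4^m\le e^{ma/8}$ because $m\ge2$ and $a\ge12$. This proves~\eqref{eq:rec}.
\end{proof}

\begin{proposition}[Exponentially small error]\label{prop:exp}
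There is a universal $c_1\in(0,1)$ with the following property. If $S_0,S_1$ have an $\eps$-tolerant tester with $k$ copies and $N\ge N_0(k,\eps)/6$, then the sets $\{\sigma^{\otimes N}:\sigma\in S_b\}$ have a test with error at most $e^{-c_1\eps^2N}$.
\end{proposition}

\begin{proof}
The given tester, applied to the first tensor factor, is $\eps$-tolerant for the two sets of purifications in $\bC^d\otimes\bC^d$. By the random purification channel, it is thus enough to treat pure states. We regard $S_b$ as a set of unit vectors closed under multiplication by phases.

\emph{Initial test.} If $z\in S_b^{\eps/2}$, then $|z-\psi|\le\eps$ for some $\psi\in S_b$. So $|z|\ge1/2$, and the pure state $z/|z|$ is within trace distance $\eps$ of $\psi$. Measure the particle number, and take a majority of a constant number of runs of the tester. For a large enough constant $C_0$, this is a test for $S_0^{\eps/2},S_1^{\eps/2}$ at intensity $j_0=C_0k$ with error at most $e^{-a_0}$, where $a_0=12$.

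\emph{Iteration.} Let $x_l=\eps^2j_l/a_l$ and $x_*=192^8$. As long as $x_l>x_*$, define
\[
R_l=\eps x_l^{-1/8},\qquad m_l=\lceil x_l^{3/8}\rceil,\qquad j_{l+1}=6x_l^{3/8}j_l,\qquad a_{l+1}=x_l^{3/4}a_l/32 .
\]
Then $a_{l+1}\ge a_l\ge12$ and $j_{l+1}\ge3m_lj_l$. Moreover,
\begin{equation}\label{eq:iter}
x_{l+1}=192\,x_l^{5/8}\le x_l^{3/4},\qquad j_{l+1}^2/a_{l+1}=1152\,j_l^2/a_l .
\end{equation}
The radii $R_l$ at least double at each step, and are all at most $\eps/192$. Their sum is therefore less than $\eps/2$.

With these parameters, the error bound of Lemma~\ref{lem:step} is at most $5\exp(-x_l^{3/4}a_l/16)\le e^{-a_{l+1}}$. By induction, the neighborhoods of $S_0,S_1$ of radius $\eps/2-\sum_{i<l}R_i$ have a test at intensity $j_l$ with error at most $e^{-a_l}$.

Suppose that the iteration stops after $n$ steps, and write $j=j_n$ and $a=a_n$. Then $a\ge\eps^2j/x_*$. If $n=0$, then $j=C_0k$. Otherwise~\eqref{eq:iter} gives $x_n\ge1$ and $(4/3)^n\le\log x_0$. Since $1152\le(4/3)^{25}$,
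\[
j=\frac{\eps^2}{x_n}\cdot\frac{j^2}a\le1152^n\,\frac{\eps^2j_0^2}{a_0}\le j_0\,x_0\log^{25}x_0 .
\]
As $x_0=C_0k\eps^2/12$, in both cases $2j\le N_0(k,\eps)/6$ when $C$ is large enough.

\emph{Return to a fixed number of copies.} The phase average of $\ket{\sqrt j\psi}$ consists of a Poisson number of copies of $\psi$, with mean $j$. Since $S_b$ is closed under phases, the test has error at most $e^{-a}$ on this state. Draw the Poisson number conditioned on being at most $2j$, an event of probability at least $1/2$. This gives a test on at most $2j$ copies with error at most $2e^{-a}$. A majority of $t=\lfloor N/(2j)\rfloor\ge N/(4j)$ runs has error at most
\[
2^t(2e^{-a})^{t/2}\le e^{-ta/4}\le e^{-\eps^2N/(16x_*)} .\qedhere
\]
\end{proof}

\subsection{General testers in the non-i.i.d.\ setting}\label{sec:noniid}

In this section and the next, let $\eta=c_1\eps^2/64$. A \emph{defect} with respect to $\psi$ is a site where the measurement $\{\proj\psi,\dI-\proj\psi\}$ gives its second outcome.

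\begin{proof}[Proof of Theorem~\ref{thm:corrupt}]
We prove the error bound $2e^{-\eta N}$ against $\eta N$-corruptions, for all $N\ge N_0/3$.

Let $r=\lfloor\eta N\rfloor$. If $r=0$, put $\cT=\{\emptyset\}$. Otherwise, divide $[N]$ into $8r$ intervals of size at most $N/(4r)$, and let $\cT$ consist of the unions of $r$ intervals. Each $T\in\cT$ has size at most $N/4$, and $|\cT|=\binom{8r}r\le e^{4r}$. Assign to every $I$ with $|I|\le r$ a set $T(I)\in\cT$ that contains it.

Let $\cC_b$ be the convex hull of the states $\omega$ satisfying $\Tr_T\omega=\sigma^{\otimes(N-|T|)}$ for some $T\in\cT$ and $\sigma\in S_b$. Given $\omega_b\in\cC_b$, group the terms by $T$ to write $\omega_b=\sum_Tp_{b,T}\,\omega_{b,T}$. Outside $T\cup T'$ there are at least $N/2$ sites. On these sites, $\omega_{0,T}$ and $\omega_{1,T'}$ are mixtures of i.i.d.\ states from $S_0$ and $S_1$ respectively. Proposition~\ref{prop:exp} gives $F(\omega_{0,T},\omega_{1,T'})\le2e^{-c_1\eps^2N/4}=2e^{-16\eta N}$. By~\eqref{eq:F},
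\[
F(\omega_0,\omega_1)\le\sum_{T,T'}\sqrt{p_{0,T}\,p_{1,T'}}\cdot2e^{-16\eta N}\le2|\cT|e^{-16\eta N}.
\]
By Lemma~\ref{lem:minimax}, some test has at most this error on $\cC_0,\cC_1$.

We claim that every $r$-corruption $\rho$ of $\sigma^{\otimes N}$, with $\sigma\in S_b$, satisfies $\rho\mle|\cT|\,\omega$ for some $\omega\in\cC_b$.

In case (a), let $P_T$ project onto the defect patterns $I$ with $T(I)=T$. These projectors are mutually orthogonal, and the extension $\tilde\rho$ is supported on their sum. The pinching inequality gives $\tilde\rho\mle|\cT|\sum_TP_T\tilde\rho P_T$. The term $P_T\tilde\rho P_T$ is in the state $\psi$ at every site outside $T$, so tracing out the purifying systems proves the claim.

In case (b), let $\rho_T=\sum_{I:\,T(I)=T}\rho_I$. Then $\Tr_T\rho_T=\sum_{I:\,T(I)=T}\Tr_T\tau_I\mle\sigma^{\otimes(N-|T|)}$. Add to $\rho_T$ the difference of these two operators, tensored with any state on $T$. The result is a state $\omega_T\in\cC_b$, and $\rho\mle\sum_T\omega_T$ as claimed.

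The error on $\rho$ is therefore at most $2|\cT|^2e^{-16\eta N}\le2e^{-8\eta N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $n=\lfloor N/2\rfloor\ge N/3$. Apply the test just constructed to the first $n$ systems, and let $E_p$ be the operator for outcome $p$.

Suppose that $\bra\psi\rho_p^{A_N}\ket\psi\ge1-\eta/8$ for some $\psi\in S_{1-p}$, and count defects with respect to $\psi$. Let $Q_1$ project onto at most $\eta n$ defects among the first $n$ systems. Let $Q_2$ project onto at most $\eta n/4$ defects among the last $n$. Conditioned on $p$, each of the last $n$ systems has state $\rho_p^{A_N}$. Markov's inequality and~\eqref{eq:pinch} give
\[
\bP[p]\le2\Tr[\rho(E_p\otimes Q_2)]\le4\|Q_1E_pQ_1\|_\infty+4\Tr[\rho((\dI-Q_1)\otimes Q_2)].
\]
Every state supported on $Q_1$ is an $\eta n$-corruption of $\proj\psi^{\otimes n}$, so $\|Q_1E_pQ_1\|_\infty\le2e^{-\eta n}$.

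The last trace is the probability of an event about an exchangeable pattern of defects on $2n$ sites. Condition on the total number $w$ of defects there. The event requires $w>\eta n$, with fewer than $w/4$ defects in the last $n$ sites. By Hoeffding's bound it has probability at most $e^{-w/8}\le e^{-\eta n/8}$.

Thus $\bP[p]\le12e^{-\eta n/8}$. Summing over the two values of $p$ proves the theorem with $c=c_1/1536$.
\end{proof}

\subsection{Estimation}\label{sec:est}

We select among the candidate values with the recovery-map idea that Jeronimo, Huang and Liu~\cite{JHL} use for shadow tomography.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $y_i=f(\sigma_i)$ be the points of the maximal set. The balls of radius $\alpha$ around them are disjoint. The operator for the event that the estimator lands in the $i$-th ball has expectation at least $2/3$ on $\sigma_i^{\otimes k}$, so its trace is at least $2/3$. Hence $M\le\frac32d^k$.

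Call $i$ \emph{good} for $\sigma$ if $\dist(y_i,f(\sigma))\le2\alpha$, and \emph{bad} if this distance exceeds $4\alpha$. By maximality, every $\sigma\in\mathcal D$ has a good index. Checking whether the estimate is within $3\alpha$ of $y_i$ is an $\eps$-tolerant tester of good against bad.

Shuffle the systems, and form $L=\lceil4\delta^{-2}\log(2M)\rceil$ blocks $B_1,\dots,B_L$ of size $n=\lfloor N/L\rfloor$. Let test $i$ be the test from the proof of Theorem~\ref{thm:corrupt} on $n$ systems, accepting when it reports that $i$ is good. If $i$ is never bad, let it always accept.

We claim that, on an $\eta N/2$-corruption for which $i$ is good or bad, test $i$ errs on any given block with probability at most
\[
q=4e^{-\eta n}+2e^{-\eta n/6}.
\]
Indeed, a random block contains more than $\eta n$ elements of a fixed set of size at most $\eta N/2$ with probability at most $e^{-\eta n/6}$. In case (a) of Definition~\ref{def:corr}, the claim follows by applying~\eqref{eq:pinch} to the extension. In case (b), restrict both decompositions to the block, and replace each term with more than $\eta n$ corrupted sites by the corresponding term of $\sigma^{\otimes n}$. This produces an $\eta n$-corruption within trace distance $e^{-\eta n/6}$ of the state of the block. For large enough $C$ we have $n\ge N_0$ and $(M+1)q\le\delta/2$.

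By the minimax theorem, it suffices to find, for each finitely supported prior on pairs $(\sigma,\rho)$, a measurement that returns a bad index with probability at most $\delta$. Let $J$ be a good index for $\sigma$, stored in a classical register. By the chain rule, some $t\in\{0,\dots,L-1\}$ satisfies
\[
I(J:B_{t+1}|B_1\cdots B_t)\le\frac{\log M}L\le\frac{\delta^2}4 .
\]
Apply the recovery channel to $B_1\cdots B_t$, measure the recovered index $J'$, and return it. By the Fuchs--van de Graaf inequality, the states of $J'B_{t+1}$ and $JB_{t+1}$ are within trace distance $\delta/2$. So test $J'$ would accept $B_{t+1}$ with probability at least $1-q-\delta/2$. On the other hand, the probability that $J'$ is bad and test $J'$ accepts is at most $Mq$, by summing over its values. Thus $J'$ is bad with probability at most $\delta/2+(M+1)q\le\delta$.
\end{proof}

\appendix

\section{The quadratic cost is necessary}

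\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $S_0$ consist of the real unit vectors, and $S_1$ of the unit vectors with $\psi\cdot\psi=0$. The function $q(\psi)=|\psi\cdot\psi|^2=\Tr[\proj\psi\,\proj\psi^{\mathsf T}]$ is $2$-Lipschitz for $D$. It is therefore at least $3/4$ within distance $1/8$ of $S_0$, and at most $1/4$ within distance $1/8$ of $S_1$.

\emph{The i.i.d.\ tester.} Let $\Phi=\sum_{l,l'}\ket{ll}\bra{l'l'}$, and let $K_n=\sum_{i<i'}\Phi_{ii'}$ on $n$ systems. In the state $\psi^{\otimes k}$ we have $\langle\Phi_{12}\rangle=q$, $\langle\Phi_{12}^2\rangle=dq$ and $\langle\Phi_{12}\Phi_{13}\rangle=q$, while disjoint pairs are uncorrelated. So $K_k/\binom k2$ has mean $q$ and variance $O(d/k^2+1/k)$. Measuring it and comparing with $1/2$ is a $1/8$-tolerant tester for some $k=O(\sqrt d)$.

\emph{Two indistinguishable ensembles.} Identify $\mathrm{Sym}^N(\bC^d)$ with the homogeneous polynomials of degree $N$. Under the real orthogonal group, this space is the sum of the inequivalent irreducible subspaces $(x\cdot x)^l\mathcal H_{N-2l}$ for $0\le l\le N/2$, where $\mathcal H_n$ denotes the harmonic polynomials of degree $n$~\cite{GW}. Let $\pi_l$ be the maximally mixed state on the $l$-th subspace. By Schur's lemma, the average of $\proj\psi^{\otimes N}$ over uniformly random real $\psi$ equals $\sum_lw_l\pi_l$ for some probabilities $w_l$.

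The operator $K_N$ acts as $\frac12(x\cdot x)\sum_i\partial_i^2$. On the $l$-th subspace it has eigenvalue $l(d+2N-2l-2)\ge ld$. Its expectation on real i.i.d.\ states is $\binom N2$, so
\begin{equation}\label{eq:pairs}
\sum_lw_l\,\frac{2l}N\le\frac Nd .
\end{equation}

For $\varphi\in S_1$, the polynomial $(\varphi\cdot x)^{N-2l}$ is harmonic. Let $\Omega_l$ be the normalization of $(x\cdot x)^l(\varphi\cdot x)^{N-2l}$. It lies in the $l$-th subspace and has at most $2l$ defects with respect to $\varphi$. Put $\rho^\varphi=\sum_lw_l\proj{\Omega_l}$. By Schur's lemma, the average of $\rho^\varphi$ over orthogonal transformations of $\varphi$ is again $\sum_lw_l\pi_l$.

\emph{The bound.} An algorithm with error at most $1/3$ outputs $0$ with probability at least $2/3$ on every real i.i.d.\ state. It therefore does so on some $\rho^\varphi$ as well.

By~\eqref{eq:pairs}, the single-system marginal of $\rho^\varphi$ has infidelity at most $N/d$ with $\varphi$. Whatever the algorithm outputs, the conditional state of $A_N$ thus has infidelity above $\eta$ with probability at most $N/(\eta d)$. Likewise, the components $\Omega_l$ with $2l>\eta N$ have total weight at most $N/(\eta d)$, and the others are $\eta N$-corruptions. In both settings $2/3\le1/3+N/(\eta d)$, that is, $N\ge\eta d/3$.
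\end{proof}

\section{Arbitrary inputs make testing mixed states dimension dependent}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
The purity $\Tr\sigma^2$ is $2$-Lipschitz for $D$. It is at least $7/8$ within distance $1/16$ of $S_0$, and at most $5/8$ within distance $1/16$ of $S_1$. A constant number of swap tests separates these cases.

Let $\rho$ be the Haar average of $\proj\psi^{\otimes N}$. It is proportional to the projector $\Pi_N$ onto the symmetric subspace. If $\mathsf S_{iN}$ swaps systems $i$ and $N$, then $N\Pi_N=(\dI+\sum_{i<N}\mathsf S_{iN})(\Pi_{N-1}\otimes\dI)$. Consider any measurement operator $E$ on the first $N-1$ systems that occurs with positive probability. The identity shows that the conditional state of $A_N$ is
\[
\frac{\dI+(N-1)\gamma}{d+N-1},
\]
where $\gamma$ is the normalized single-system marginal of $\Pi_{N-1}E\Pi_{N-1}$. For $N<d$, its largest eigenvalue is at most $N/(d+N-1)\le1/2$, so it lies in $S_1$.

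Thus every output $0$ on the input $\rho$ is an error. If this output has probability less than $1/2$, then by linearity the algorithm outputs $1$ with probability more than $1/2$ on some $\proj\psi^{\otimes N}$, where that output is an error.
\end{proof}

\end{document}
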